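# How many corrector steps does a predictor-corrector algorithm need? Tight bounds for linear and symmetric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam's algorithm for symmetric cones of rank $r$ reduces the duality gap by a factor $e^{L}$ with $O(\sqrt r L)$ affine-scaling steps and as many corrector steps. We determine how far these two counts can be improved. For large $r$ and $1\le L\le e^{c\sqrt r}$, where $c>0$ is an absolute constant, we construct a linear problem with $r$ inequalities and a central starting point on which $N_p$ affine-scaling steps and $N_c$ recenterings must satisfy
$$N_p\min\{N_p,N_c+1\}=\Omega(rL^2).$$
The step lengths are arbitrary, but common to the primal and the dual. No neighborhood is imposed on the affine-scaling steps if $L\le\sqrt r$. For larger $L$, we assume that the complementarity products stay above $e^{-c\sqrt r}\mu$. A matching upper bound holds on every symmetric cone. In particular, the $O(rL^2)$ bound of Monteiro, Adler and Resende is tight in this setting for every step rule. We also treat separate primal and dual step lengths, on a nonpolyhedral problem and within a wide neighborhood.

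**Keywords:** Symmetric cone optimization, linear optimization, predictor-corrector method, affine scaling, lower bound.

**MSC:** 90C51.

## 1. INTRODUCTION

Predictor-corrector methods alternate between affine-scaling steps, which reduce the duality gap, and corrector steps, which restore centrality. Let $r$ be the rank of the cone, and let $L$ be the logarithm of the required gap reduction. For linear optimization (LO), Monteiro, Adler and Resende [9] showed that $O(rL^2)$ short affine-scaling steps suffice from a central point, with no corrector at all. Mizuno, Todd and Ye [8] obtained $O(\sqrt rL)$ iterations with one corrector per predictor. Darvay [4] derived a new centering direction from the square root of the centering equation, and Wang and Bai [17] carried it over to symmetric cone optimization (SCO). Kheirfam [7] used it in a predictor-corrector algorithm for SCO, with $O(\sqrt rL)$ steps of each kind.

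Several lower bounds are known for LO. Todd [15] proved that primal-dual affine scaling may need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor, and Todd and Ye [16] extended this to long-step methods. Sonnevend, Stoer and Zhao [14] related iteration counts to a curvature integral. Deza, Nematollahi and Terlaky [5] bent the central path by repeating constraints. With this device, Mut and Terlaky [13] obtained $\Omega(r^{1/2-\delta}L)$ iterations for the Mizuno-Todd-Ye algorithm, for every $\delta>0$. Allamigeon et al. [1, 2] gave exponential bounds for very large $L$. Bounds that count the turns of the path apply also to short-step methods, so they cannot exceed the order $\sqrt rL$. For semidefinite optimization, Muramatsu and Vanderbei [12] showed that affine scaling can fail with several directions, although the Nesterov-Todd (NT) direction succeeds on their example.

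We ask whether better step lengths, better correctors or less frequent correctors can improve the algorithm of [7]. We show that with at most $C$ correctors, the worst-case number of predictor steps from a central point is
$$\Theta\Big(\sqrt rL+\frac{rL^2}{C+1}\Big).$$
The lower bound (Theorem 9) holds already for LO, with large $r$ and arbitrary common step lengths. It needs no neighborhood for $1\le L\le\sqrt r$, and only an exponentially wide one for $L\le e^{c\sqrt r}$. Under these conditions, any scheme with $O(\sqrt rL)$ predictor steps needs $\Omega(\sqrt rL)$ steps of each kind. For $C=0$ and constant $L$, the result raises Todd's exponent $1/3$ for affine scaling to the optimal value $1$.

Our problem combines a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [3] with a repeated constraint, as in [5]. One slack and its multiplier are forced to become large in turn. Each exchange lowers their product, which makes the next exchange more expensive. As a result, $K$ exchanges without a corrector cost at least $K^2/2$ steps. The upper bound is a direct combination of the arguments in [7] and [9].

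Section 2 recalls the background, and Section 3 defines the class of algorithms. Section 4 contains the construction and the matching bounds. Section 5 treats separate step lengths, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Euclidean Jordan algebra

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $\mathbf e$, cone of squares $\mathcal K$ and quadratic representation $P(\cdot)$; see [6]. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|_F$. In LO, $\mathcal K=\mathbb R^r_+$ and the product is componentwise.

### 2.2 The problem background

Consider the problems
$$\min\{\langle \mathbf c,x\rangle: Ax=\mathbf b,\ x\in\mathcal K\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+s=\mathbf c,\ s\in\mathcal K\}.$$
A feasible pair $(x,s)$ is strictly feasible if $x,s\in\operatorname{int}\mathcal K$. Its gap is $E=\langle x,s\rangle$, and its NT scaling point $w$ is defined by $x=P(w)s$. For $\mu>0$, put
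$$v=P(w)^{-1/2}x/\sqrt\mu,\qquad \sigma=\|\mathbf e-v\|_F.$$
Then $E=\mu\|v\|_F^2$. In LO, the eigenvalues of $v^2$ are the numbers $x_is_i/\mu$.

Search directions satisfy $A\Delta x=0$ and $\Delta s\in\operatorname{range}A^T$. Write $\Delta x=\sqrt\mu P(w)^{1/2}d_x$ and $\Delta s=\sqrt\mu P(w)^{-1/2}d_s$, so that $\langle d_x,d_s\rangle=0$. The affine-scaling direction is determined by $d_x+d_s=-2v$, and Darvay's direction by $d_x+d_s=2(\mathbf e-v)$.

The following known facts are needed only for the upper bound.

**Lemma 1** (Lemmas 6–9, 15 and 16 in [7])

(i) *If $\langle d,d'\rangle=0$, then $\|d\circ d'\|_F\le2^{-3/2}\|d+d'\|_F^2$.*

(ii) *Let $\tilde x,\tilde s\in\operatorname{int}\mathcal K$. Let $v^+$ correspond to the pair $(\sqrt\mu P(w)^{1/2}\tilde x,\ \sqrt\mu P(w)^{-1/2}\tilde s)$ and the parameter $\mu^+$. Then $\|(v^+)^2-\mathbf e\|_F\le\|(\mu/\mu^+)\,\tilde x\circ\tilde s-\mathbf e\|_F$.*

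(iii) *If $\sigma<1$, the full Darvay step is strictly feasible and gives $\sigma^+\le\sigma^2$.*

## 3. THE PREDICTOR-CORRECTOR SCHEMES

We call a strictly feasible pair *admissible* for $\mu$ if $\lambda_{\max}(v^2)\le4$ and $E\ge r\mu/2$. This holds whenever $\sigma\le1/4$, and for $r\ge12$ whenever $\sigma\le1$. A *scheme* is any process of the following form.

> **Input:** an accuracy $\varepsilon>0$, a parameter $\mu=\mu^0$, and a pair $(x,s)$ admissible for $\mu^0$.
>
> **While** $E>\varepsilon$, **do** one of the following.
>
> *Predictor step.* Compute the affine-scaling direction. Choose any $\theta\in(0,1/2)$ for which $(x+\theta\Delta x,\ s+\theta\Delta s)$ is strictly feasible. Move to this pair and set $\mu:=(1-2\theta)\mu$.
>
> *Corrector step.* Keep $\mu$, and move to any pair admissible for $\mu$.

All choices may depend on full knowledge of the problem. Even exact recentering counts as a single corrector. For $r\ge12$, the algorithm of [7] is a scheme.

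Let $N_p$ and $N_c$ count the two kinds of steps, and assume throughout that $L=\log(r\mu^0/\varepsilon)\ge1$. A predictor step multiplies $E$ by $1-2\theta$, so it preserves $E/\mu$. Hence every iterate satisfies
$$r\mu/2\le E\le4r\mu.\tag{1}$$

A *run* is a nonempty sequence of consecutive predictor steps. Its *progress* is the decrease of $\log E$ along it. The next lemma reduces our task to the study of one run.

**Lemma 2** *Suppose that a scheme terminates, and that each of its maximal runs has progress at most $B\sqrt n$, where $n$ is the number of steps in that run. Then $N_p\min\{N_p,N_c+1\}\ge L^2/(16B^2)$.*

**Proof** By (1), the final parameter satisfies $\mu\le2\varepsilon/r$. The total progress is therefore $\log(\mu^0/\mu)\ge L-\log2\ge L/4$. There are $M\le\min\{N_p,N_c+1\}$ maximal runs. By the Cauchy-Schwarz inequality, their total progress is at most $B\sqrt{MN_p}$. ∎

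## 4. ANALYSIS

### 4.1 The linear problem

Let $r\ge r_0$ and $1\le L\le e^{c\sqrt r}$. Put
$$h=\frac{400}{\sqrt r},\qquad \eta=\frac{h^2}{2000}=\frac{80}{r},\qquad \beta_j=2^{j-1}h,$$
and let $k$ be the least integer with $2^kh\ge L/2+3$. We take the absolute constant $c$ small enough, and $r_0$ large enough, that
$$h\le10^{-4},\qquad 3\le k\le 1/h,\qquad \log32+c\sqrt r\le 1/(8000h).\tag{2}$$
We make no attempt to optimize constants.

The free variables are $y,p_1',\dots,p_k'$. Starting from $(p_k,q_k)=(y,1)$, define for $j=k,\dots,1$ the affine functions
$$q_j'=p_j+q_j-p_j',\qquad p_{j-1}=e^{\beta_j}p_j',\qquad q_{j-1}=e^{-\beta_j}q_j',$$
and put $t=(p_0+q_0)/2$. The problem $\mathrm{LO}(r,L)$ is
$$\begin{aligned}\min\ y\quad\text{s.t.}\quad &x_{j1}:=p_j-p_j'\ge0,\quad x_{j2}:=q_j-p_j'\ge0\qquad(1\le j\le k),\\ &t\ge0\qquad(\text{repeated } r-2k\text{ times}).\end{aligned}$$
The slack vector $x\in\mathbb R^r_+$ determines the free variables, so the problem has the form of Section 2.2.

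Let $s_{j1},s_{j2}$ be the multipliers of level $j$, and let $2u$ be the sum of the multipliers of the repeated constraint. Put $a_0=b_0=u$ and
$$a_j'=e^{\beta_j}a_{j-1},\quad b_j'=e^{-\beta_j}b_{j-1},\quad a_j=b_j'+s_{j1},\quad b_j=b_j'+s_{j2}.$$
With $\omega_j=x_{j1}s_{j1}+x_{j2}s_{j2}$, we have the identity
$$a_{j-1}p_{j-1}+b_{j-1}q_{j-1}+\omega_j=a_jp_j+b_jq_j+(a_j'-b_j'-s_{j1}-s_{j2})p_j'.$$
A vector $s\ge0$ is dual feasible exactly when $y-x^Ts$ does not depend on the free variables. By the identity, this means
$$s_{j1}+s_{j2}=a_j'-b_j'\quad(1\le j\le k),\qquad a_k=1.\tag{3}$$
For feasible pairs it follows that
$$a_jp_j+b_jq_j=2tu+\omega_1+\dots+\omega_j\le E,\qquad E=y+b_k.\tag{4}$$

Both problems are strictly feasible. In the primal, take $y=1$ and $p_j'=\frac12\min\{p_j,q_j\}$. In the dual, take positive multipliers for the repeated constraint and $s_{j1}=s_{j2}=(a_j'-b_j')/2$, and rescale to get $a_k=1$. Thus the central path exists.

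### 4.2 The geometry of regular pairs

We begin with an elementary estimate, which will be applied to both problems.

**Lemma 3** *Let real numbers $\zeta_0,\dots,\zeta_k$ satisfy $|\zeta_j|\le\zeta_j':=\zeta_{j-1}+\beta_j$ for $1\le j\le k$. Then $\zeta_j'<h$ for at most one $j$. The sum of $1/\zeta_j'$ over the indices with $\zeta_j'\ge h$ is at most $4/h$.*

**Proof** For $i<j$, iteration of the hypothesis gives $|\zeta_{j-1}|\le\zeta_i'+(2^{j-1}-2^i)h$. Hence $\zeta_i'+\zeta_j'\ge2^ih$, which proves the first claim.

The indices with $\zeta_j'\ge2^{j-1}h$ contribute at most $2/h$ to the sum. List those with $h\le\zeta_j'<2^{j-1}h$ as $2\le j_1<j_2<\cdots$. The first contributes at most $1/h$. Since $\zeta'_{j_{l+1}}\ge2^{j_l-1}h$, the rest together contribute at most $1/h$. ∎

Call a strictly feasible pair of $\mathrm{LO}(r,L)$ *regular* if
$$e^{-L-1}\le E\le4\qquad\text{and}\qquad\omega_j\le\eta E\quad(1\le j\le k).$$
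This puts no lower bound on any complementarity product. The next lemma shows that $x_{11}$ and $s_{11}$ must nevertheless become large in turn as the gap decreases.

**Lemma 4** *A regular pair has $y>0$ and $|\log(E/(2y))|\le8h$. If $y=e^{-8ih}$ for an integer $i$, then*
$$x_{11}\ge \tfrac12h\sqrt E\quad\text{for odd } i,\qquad s_{11}\ge \tfrac12h\sqrt E\quad\text{for even } i.$$

**Proof** *Step 1: dual angles.* By (3), $a_j$ and $b_j$ lie between $b_j'$ and $a_j'$ and have sum $a_j'+b_j'$. So all these numbers are positive, and $a_jb_j\ge a_j'b_j'\ge u^2$. Put
$$\psi_j=\tfrac12\log(a_j/b_j),\qquad \psi_j'=\tfrac12\log(a_j'/b_j')=\psi_{j-1}+\beta_j.$$
Then $\psi_0=0$ and $|\psi_j|\le\psi_j'$. Induction gives $|\psi_j|\le(2^j-1)h$ and $\psi_j'\ge h$. By Lemma 3, $\sum_j1/\psi_j'\le4/h$.

*Step 2: the sizes of $y$ and $u$.* Let $\Psi_0=\{0\}$. For $j\ge1$, let $\Psi_j$ consist of the odd multiples of $h$ in $[-2^jh,2^jh]$. We claim that
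$$2t\le e^{\chi}p_j+e^{-\chi}q_j\qquad(\chi\in\Psi_j).\tag{5}$$
This is clear for $j=0$. If $\chi\in\Psi_j$, then $|\chi|-\beta_j\in\Psi_{j-1}$, and induction gives
$$2t\le e^{|\chi|}p_j'+e^{-|\chi|}q_j'=2p_j'\sinh|\chi|+e^{-|\chi|}(p_j+q_j).$$
Now (5) follows from $p_j'\le\min\{p_j,q_j\}$.

By (2) and (4), $2tu\ge(1-k\eta)E\ge0.99E$. Choose $\chi\in\Psi_k$ within $h$ of $-\frac12\log E$. Since $y\le E$, (5) gives $t\le\sqrt E\cosh h$. Therefore $u\ge0.49\sqrt E$.

If $b_k\le E/2$, then $y\ge E/2$. Otherwise, the choice of $k$ and the bound on $|\psi_k|$ allow us to pick $\chi\in\Psi_k$ with $e^{-\chi}=\rho\sqrt{b_k}$ and $0.49\le\rho\le0.51$. As $u\le\sqrt{b_k}$, (5) yields
$$0.99E\le y/\rho+\rho b_k=\rho E+(1/\rho-\rho)y.$$
In both cases,
$$y\ge0.3E,\qquad yu^2\ge E^2/16.\tag{6}$$

*Step 3: primal angles.* Put $\rho_j=32\eta\,(1+1/(2\psi_j'))$. By Step 1 and (2), $\sum_j\rho_j\le96\eta/h\le h/20$. We show by downward induction that $p_j,q_j>0$ and
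$$p_jq_j\ge y\prod_{i>j}(1-\rho_i)\ge y/2.\tag{7}$$
This holds for $j=k$. Assume it for some $j\ge1$, and let
$$p=\min\{p_j,q_j\},\qquad q=\max\{p_j,q_j\},\qquad d=p-p_j'>0.$$
By (4), $b_j'q\le E$. By (6) and (7), $(a_j'p)(b_j'q)\ge E^2/32$. Hence $a_j'p\ge E/32$. Both slacks of level $j$ are at least $d$, so (3) gives $d(a_j'-b_j')\le\eta E$. Using $1/(1-e^{-z})\le1+1/z$ for $z>0$, we obtain
$$\frac dp\le\frac{32\eta}{1-e^{-2\psi_j'}}\le\rho_j.$$
Since $p_j'=p-d$ and $q_j'=q+d$, the claim follows for $j-1$.

We may now put
$$\varphi_j=\tfrac12\log(q_j/p_j),\qquad\varphi_j'=\tfrac12\log(q_j'/p_j')=\varphi_{j-1}+\beta_j.$$
The estimate for $d/p$ shows that
$$0\le\varphi_j'-|\varphi_j|\le\operatorname{artanh}\rho_j\le2\rho_j.\tag{8}$$
Define $\varphi_k^*=\varphi_k=-\frac12\log y$ and $\varphi_{j-1}^*=|\varphi_j^*|-\beta_j$. By (6) and the choice of $k$, we have $|\varphi_k^*|\le2^kh$. Hence $|\varphi_j^*|\le2^jh$ for all $j$. By (8), $|\varphi_j-\varphi_j^*|\le h/10$. In particular, $|\varphi_0|\le1.1h$.

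*Step 4: comparison of the angles.* Lemma 3 applies to $(\varphi_j)$. Consider a level with $\varphi_j'\ge h$. Interchanging its two constraints changes the signs of both $\varphi_j$ and $\psi_j$, so we may assume $p_j\le q_j$. Then $x_{j2}\ge(q_j'-p_j')/2$. By (4), (6) and (7) for $j-1$, we have $b_j'q_j'\ge E/32$. Thus
$$s_{j2}/b_j'\le64\eta\,(1+1/(2\varphi_j'))=:\bar\rho_j.$$
These numbers $\bar\rho_j$ sum to at most $192\eta/h\le h/10$. Since $a_j=a_j'-s_{j2}$ and $b_j=b_j'+s_{j2}$, we get $0\le\psi_j'-\psi_j\le2\bar\rho_j$. Together with (8), this gives
$$|\varphi_j-\psi_j|\le|\varphi_{j-1}-\psi_{j-1}|+2\rho_j+2\bar\rho_j.$$
At most one level has $\varphi_j'<h$, and there
$$|\varphi_j-\psi_j|\le\varphi_j'+\psi_j'\le|\varphi_{j-1}-\psi_{j-1}|+2h.$$
Summing, we find $|\varphi_k-\psi_k|\le(1.1+0.1+0.2+2)h\le4h$. That is, $|\log(b_k/y)|\le8h$. The first assertion follows from $E=y+b_k$.

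*Step 5: the last level.* Let $\varphi_k=4ih$. For $j\ge4$, $\beta_j$ is a multiple of $8h$. So $\varphi_3^*=\pm4h$ if $i$ is odd, and $\varphi_3^*\in\{0,\pm8h\}$ if $i$ is even. Hence $\varphi_1^*=(-1)^i2h$ and $(-1)^i\varphi_1\ge h$. By (6) and (7),
$$(-1)^i(q_1-p_1)\ge2\sqrt{p_1q_1}\,\sinh h\ge\tfrac12h\sqrt E.$$
For odd $i$, the assertion follows from $x_{11}\ge p_1-q_1$. For even $i$, we get $x_{12}\ge\frac12h\sqrt E$, and so $s_{12}\le h\sqrt E/1000$. Then (3) gives $s_{11}=2u\sinh h-s_{12}\ge\frac12h\sqrt E$. ∎

### 4.3 The affine-scaling step

In LO, the affine-scaling direction satisfies $s_i\Delta x_i+x_i\Delta s_i=-2x_is_i$. Write $\Delta x_i=-(1+\xi_i)x_i$ and $\Delta s_i=-(1-\xi_i)s_i$. Orthogonality gives
$$\sum_ix_is_i\xi_i^2=E.\tag{9}$$
For a step of length $\theta$ and progress $\ell=-\log(1-2\theta)$, put
$$\kappa=\frac{\theta}{1-\theta}=\tanh\frac\ell2,\qquad \nu=-\frac12\log(1-\kappa^2)=\log\cosh\frac\ell2.$$
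A direct calculation shows that
$$\frac{x_i^+}{\sqrt{E^+}}=e^{\nu}(1-\kappa\xi_i)\frac{x_i}{\sqrt E},\qquad \frac{s_i^+}{\sqrt{E^+}}=e^{\nu}(1+\kappa\xi_i)\frac{s_i}{\sqrt E}.\tag{10}$$
The step is strictly feasible exactly when $\kappa\|\xi\|_\infty<1$.

The following lemma is the main estimate.

**Lemma 5** *Consider a run of $n$ steps on $\mathrm{LO}(r,L)$ with $\sum\nu\le1/2$, along which $e^{-L-1}\le E\le4$. Suppose that initially $x_is_i\le14E/r$ for all $i$. Then its progress $\Lambda$ satisfies $\Lambda\le44h\sqrt n$.*

**Proof** Join consecutive iterates by segments. Formula (10) also applies to partial steps, so $x_is_i\le14eE/r\le\eta E/2$ along this whole path. Every point of the path is therefore regular.

By Lemma 4, $\log y$ decreases by at least $\Lambda-16h$. We may assume $\Lambda>32h$. By continuity, the path contains points $z_0,\dots,z_K$, in this order, at which $-\log y$ takes consecutive values in $8h\mathbb Z$, where
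$$K\ge\Lambda/(8h)-4.\tag{11}$$
Along the path, define
$$U=\log\frac{2x_{11}}{h\sqrt E},\qquad V=\log\frac{2s_{11}}{h\sqrt E}.$$
Initially, $U+V\le\log(56/(rh^2))<-7$. Let $\delta_l\in[0,1)$ be the value of $\kappa|\xi_{11}|$ in step $l$. Put $Q_i=1+\sum\delta_l^2$, where the sum is over the steps completed when $z_i$ is reached. By (10) and $\log(1-\delta^2)\le-\delta^2$, at $z_i$ we have
$$U+V\le-7+1-(Q_i-1)=-5-Q_i.$$

By Lemma 4, one of $U,V$ is nonnegative at $z_i$, and the other is nonnegative at $z_{i+1}$. The latter must increase by at least $Q_i+5$ between these points. By (10), its increase over step $l$, or over any part of that step, is at most $\delta_l+\nu_l$.

Let $n_i$ be the number of steps lying entirely between $z_i$ and $z_{i+1}$. At most two further steps overlap this part of the path. Hence the $\delta_l$ of these $n_i$ steps sum to at least $Q_i$. Using $\delta_l<1$ and the Cauchy-Schwarz inequality, we obtain
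$$n_i\ge Q_i,\qquad Q_{i+1}\ge Q_i+Q_i^2/n_i.$$
Consequently,
$$\frac1{Q_i}-\frac1{Q_{i+1}}\ge\frac1{n_i+Q_i}\ge\frac1{2n_i}.$$
Summation gives $\sum_{i<K}1/n_i\le2$, and so $n\ge\sum_{i<K}n_i\ge K^2/2$. By (11), $\Lambda\le8h(4+\sqrt{2n})\le44h\sqrt n$. ∎

### 4.4 The runs between corrector steps

We now remove the assumption on $\sum\nu$. Consider a scheme on $\mathrm{LO}(r,L)$ with $\mu^0=1/r$ and $\varepsilon=e^{-L}$. By (1), every step starts with $e^{-L}<E\le4$. Every maximal run starts at an admissible pair, where $x_is_i\le8E/r$.

**Lemma 6** *Suppose that the steps taken so far in a maximal run have $\sum\nu\le1/4$. Then the next step of the run satisfies $\ell<45h$ and $\nu\le6h\ell\le1/4$. Moreover, $|\xi_i|\ge1/(23h)$ for one of the $2k$ constraints of the levels $1,\dots,k$.*

**Proof** By (10), the current pair has $x_is_i\le8\sqrt e\,E/r\le14E/r$. If the step with progress $45h$ were strictly feasible, it would contradict Lemma 5 with $n=1$. Hence $\ell<45h$ and
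$$\|\xi\|_\infty\ge\coth(22.5h)\ge1/(23h).$$
The bounds on $\nu$ follow from $\nu\le\ell^2/8$ and (2).

All copies of the constraint $t\ge0$ have the same $\xi_i$. Their products sum to $2tu\ge0.99E$, so (9) gives $|\xi_i|<2$ for them. Thus $\|\xi\|_\infty$ is attained at another constraint. ∎

The next lemma describes the only way in which a run can escape Lemma 5.

**Lemma 7** *A maximal run of $n$ steps has progress at most $44h\sqrt n$, unless both of the following hold: $n\ge(1056h^2)^{-2}$, and some iterate of the run has $\lambda_{\min}(v^2)<e^{-c\sqrt r}$.*

**Proof** If the run has $\sum\nu\le1/4$, apply Lemma 5. Otherwise, consider its shortest initial part with $\sum\nu>1/4$. Lemma 6 applies to every step of this part. So the part has $\sum\nu\le1/2$, its gaps exceed $e^{-L-1}$, and its progress is at least $1/(24h)$. Lemma 5 gives $1/(24h)\le44h\sqrt n$, which is the first assertion.

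For the second, let $H=\sum\log(x_is_i/E)$, summed over the $2k$ constraints of the levels. In each step of this part we have $\nu\le\kappa^2$. Thus (10), Lemma 6 and (2) give
$$H^+-H\le-\frac{\kappa^2}{529h^2}+4k\nu\le-\frac{\nu}{1000h^2}.$$
Suppose that $\lambda_{\min}(v^2)\ge e^{-c\sqrt r}$ at the end of the part. By (1), each ratio $x_is_i/E$ is then at least $e^{-c\sqrt r}/(4r)$, while initially it was at most $8/r$. By (2),
$$\sum\nu\le2000h^2k\,(\log32+c\sqrt r)\le1/4,$$
which is a contradiction. ∎

### 4.5 Complexity bounds

We first record what the steps of [7] achieve when correctors are rationed.

**Theorem 8** *Consider any SCO problem of rank $r$, a strictly feasible starting pair with $\sigma\le1/4$, and an integer $C\ge0$. There is a scheme with a constant $\theta$ and full Darvay steps as correctors which keeps $\sigma\le1/2$ and terminates with*
$$N_c\le C,\qquad N_p\le1+5\sqrt rL+\frac{25rL^2}{C+1}.$$

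**Proof** Put $n=\lceil25rL^2/(C+1)^2\rceil$ and $\theta=1/(5\sqrt{rn})$. Take one corrector after every $n$ predictor steps.

Suppose that a run starts with $\sigma\le1/4$. Then $\|v^2-\mathbf e\|_F\le9/16$ initially, and $\|v\|_F^2=E/\mu\le25r/16$ throughout the run. We have
$$(v+\theta d_x)\circ(v+\theta d_s)=(1-2\theta)v^2+\theta^2d_x\circ d_s.$$
By Lemma 1(i) and (ii), a strictly feasible step therefore increases $\|v^2-\mathbf e\|_F$ by at most
$$\frac{\sqrt2\,\theta^2\|v\|_F^2}{1-2\theta}\le4r\theta^2=\frac4{25n}.$$
The same bound holds for partial steps. So $\|v^2-\mathbf e\|_F\le3/4$ as long as the path of the run is strictly feasible. Then $\det x\det s=\mu^r\det v^2$ stays away from zero, and the path cannot reach the boundary. It also follows that $\lambda_{\min}(v)\ge1/2$ and $\sigma\le(3/4)/(3/2)=1/2$. By Lemma 1(iii), the corrector restores $\sigma\le1/4$.

After $\lceil5L\sqrt{rn}\rceil$ predictor steps, the gap is at most $\frac{25}{16}r\mu^0e^{-2L}\le\varepsilon$. This number of steps is at most $n(C+1)$, so $N_c\le C$. The bound on $N_p$ follows from $\sqrt n\le1+5\sqrt rL/(C+1)$. ∎

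Our main result shows that this trade-off cannot be improved, even for LO.

**Theorem 9** *There are absolute constants $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $1\le L\le e^{c\sqrt r}$. Consider a terminating scheme on $\mathrm{LO}(r,L)$ with $\mu^0=1/r$ and $\varepsilon=e^{-L}$, started at the $\mu^0$-center or at any other admissible pair. Assume that*

(a) *$L\le\sqrt r$, or*

(b) *every iterate satisfies $\lambda_{\min}(v^2)\ge e^{-c\sqrt r}$.*

*Then*
$$N_p\min\{N_p,N_c+1\}\ge c\,rL^2.$$
*In particular, $N_p=\Omega\big(\sqrt rL+rL^2/(N_c+1)\big)$.*

**Proof** Suppose first that every maximal run satisfies the progress bound of Lemma 7. Then Lemma 2, with $B=44h$, gives the lower bound $rL^2/70400^2$.

Otherwise, Lemma 7 shows that (b) fails and that $N_p\ge r^2/(1056\cdot400^2)^2$. In this case (a) holds, so $r^2\ge rL^2$.

Decreasing $c$ preserves (2). The claim therefore holds in both cases if $c$ is small enough. ∎

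## 5. SEPARATE PRIMAL AND DUAL STEP LENGTHS

The problem in Theorem 9 has to depend on $L$. On a fixed linear problem, the iteration count of the Mizuno-Todd-Ye algorithm grows only logarithmically with $L$ [10]. With one nonpolyhedral block, a single problem serves for all $L$, and we can also allow separate step lengths.

A *two-length scheme* is defined as in Section 3, except for its predictor step. That step moves to any strictly feasible pair
$$\big(x+\tfrac12\alpha_p\Delta x,\ s+\tfrac12\alpha_d\Delta s\big),\qquad\alpha_p,\alpha_d\ge0,$$
and sets $\mu^+=\mu E^+/E$. Then (1) and Lemma 2 remain valid. The numbers $\langle v,d_x\rangle=-\frac12\|d_x\|_F^2$ and $\langle v,d_s\rangle=-\frac12\|d_s\|_F^2$ sum to $-2\|v\|_F^2$, so
$$E\ge E^+\ge(1-\max\{\alpha_p,\alpha_d\})E.\tag{12}$$

Let $\mathrm Q(r)$ be the following problem of rank $r$:
$$\min\ y\quad\text{s.t.}\quad X=\begin{pmatrix}y&t\\t&1\end{pmatrix}\succeq0,\qquad t\ge0\quad(\text{repeated } r-2\text{ times}).$$
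It is a conic form of $\min\{t^2:t\ge0\}$, the standard example without strict complementarity; see [11] for the effect of such degeneracy on local convergence. The dual variables are $S=\begin{pmatrix}1&-u\\-u&z\end{pmatrix}\succeq0$ and $s_i\ge0$, with $\sum_is_i=2u$. The gap is $E=\operatorname{tr}(XS)+2tu$.

For a strictly feasible pair, put
$$a=\sqrt{\det X},\quad b=\sqrt{\det S},\quad D=t-u,\quad \pi=\frac a{a+b},$$
$$T=\sqrt{(a+b)^2+D^2},\qquad \Phi=\frac{T^2}{tu}.$$
Since $\operatorname{tr}(XS)=a^2+b^2+D^2$, the number $T$ is the sum of the square roots of the eigenvalues of $XS$. The next lemma shows that no choice of step lengths can increase $\Phi$.

**Lemma 10** *A predictor step of a two-length scheme on $\mathrm Q(r)$ satisfies*
$$\Phi^+\le\Phi-\pi(1-\pi)\frac{(\alpha_pt+\alpha_du)^2}{tu}.$$

**Proof** Write $\bar\pi=1-\pi$ and $G=\begin{pmatrix}1&\pi D-t\\0&1\end{pmatrix}$. The NT direction is invariant under the change of variables $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$. In the new variables,
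$$X=\begin{pmatrix}\pi^2T^2&\pi D\\\pi D&1\end{pmatrix},\qquad S=\begin{pmatrix}1&\bar\pi D\\\bar\pi D&\bar\pi^2T^2\end{pmatrix}.$$
Thus $X=WSW$ with $W=\operatorname{diag}(\pi T,\,1/(\bar\pi T))$. One half of the affine-scaling direction is given by $\dot t=-\pi t$, $\dot s_i=-\bar\pi s_i$ and
$$\dot X=\begin{pmatrix}-\pi^2T^2&-\pi t\\-\pi t&0\end{pmatrix},\qquad \dot S=\begin{pmatrix}0&\bar\pi u\\\bar\pi u&-\bar\pi^2T^2\end{pmatrix}.$$
Indeed, this direction preserves the linear constraints, and it satisfies $\dot X+W\dot SW=-X$ and $s_i\dot t+t\dot s_i=-ts_i$.

Define the plane vectors
$$V_1=(a^+/\pi,\ D-\alpha_pt),\qquad V_2=(b^+/\bar\pi,\ D+\alpha_du).$$
Computing the new determinants gives
$$\|V_1\|^2=(1-\alpha_p)T^2,\qquad\|V_2\|^2=(1-\alpha_d)T^2.\tag{13}$$
Moreover, $(a^++b^+,\,D^+)=\pi V_1+\bar\pi V_2$. Therefore
$$(T^+)^2=(1-\pi\alpha_p-\bar\pi\alpha_d)T^2-\pi\bar\pi\|V_1-V_2\|^2.\tag{14}$$
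Divide by $t^+u^+=(1-\pi\alpha_p)(1-\bar\pi\alpha_d)tu$, which lies between $(1-\pi\alpha_p-\bar\pi\alpha_d)tu$ and $tu$. The claim follows from $\|V_1-V_2\|\ge\alpha_pt+\alpha_du$. ∎

**Theorem 11** *Let $r\ge4096$, $0<\gamma\le1$, $\mu^0>0$ and $L\ge1$. Every terminating two-length scheme on $\mathrm Q(r)$ whose iterates satisfy $\lambda_{\min}(v^2)\ge\gamma$ has*
$$N_p\min\{N_p,N_c+1\}\ge2^{-22}\gamma\,rL^2.$$

**Proof** At an admissible pair, $T^2\le16\mu$ and $2tu\ge r\mu/2-8\mu\ge r\mu/4$. By Lemma 10, $\Phi\le128/r$ throughout each maximal run. Since $D^2\le\Phi tu$, we get $1/2\le t/u\le2$. By (13), $\alpha_pt\le2T$ and $\alpha_du\le2T$. Hence both step lengths are at most $32/\sqrt r\le1/2$.

By (1), $T^2\le\Phi E/2\le256\mu$. The neighborhood condition gives $ab\ge\gamma\mu$, so $\pi(1-\pi)\ge ab/T^2\ge\gamma/256$. Summing Lemma 10 over a maximal run, we obtain
$$\frac\gamma{512}\sum(\alpha_p+\alpha_d)^2\le\frac{128}r.$$
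By (12), each step has progress at most $2(\alpha_p+\alpha_d)$. Thus a maximal run of $n$ steps has progress at most $2^9\sqrt{n/(\gamma r)}$. Lemma 2 completes the proof. ∎

The neighborhood cannot be omitted from Theorem 11.

**Theorem 12** *Let $r\ge4096$. From any central point of $\mathrm Q(r)$, some two-length scheme terminates with $N_c=0$ and $N_p=O(\sqrt rL)$.*

**Proof** At a central point, $t=u$, $a=b$ and $\Phi=8/(r-2)$. The first paragraph of the preceding proof does not use the neighborhood, so its bounds apply. In particular, $T\le\min\{t,u\}$.

Alternate purely primal and purely dual steps, beginning with a primal one. A primal step leaves $b$ unchanged. As $\alpha_p$ tends to its supremum, $a^+\to0$ and $D-\alpha_pt\to-\sqrt{1-\alpha_p}\,T$ by (13). The opposite sign is excluded by $D<T\le t$. So if step $l$ is primal, we can choose it with
$$D-\alpha_pt\le-T/2,\qquad\pi^+\le2^{-l-5}.$$
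Symmetrically, if step $l$ is dual, we choose it with $D+\alpha_du\ge T/2$ and $1-\pi^+\le2^{-l-5}$.

The first step has $T^+\ge b=T/2$, so $\Phi^+\ge\Phi/4$. For step $l\ge2$, formula (14) and $\|V_1-V_2\|\le2T$ give
$$\Phi^+\ge(1-8\pi\bar\pi)\Phi\ge(1-2^{-l-1})\Phi.$$
Hence $\Phi\ge1/r$ at every iterate.

After a dual step, $D^+\ge-\pi T+\bar\pi T/2>0$. The next primal step therefore has $\alpha_pt\ge T/2$ and $\pi\ge1/2$. It reduces $t$ by the fraction $\pi\alpha_p\ge T/(4t)\ge1/(6\sqrt r)$. Since $u$ never increases and $2tu\le E\le3tu$, the result follows. ∎

## 6. CONCLUSION

We have shown that $\Theta(\sqrt rL+rL^2/(C+1))$ affine-scaling steps are necessary and sufficient in the worst case, when at most $C$ correctors are allowed and the start is central. The lower bound holds for LO with large $r$ and arbitrary common step lengths. It needs no neighborhood for $L\le\sqrt r$, and an exponentially wide one for $L\le e^{c\sqrt r}$. In this setting, the algorithm of [7] is optimal up to constants, and so is the corrector-free algorithm of [9]. Two questions remain open here: whether the neighborhood can be removed for $L\gg\sqrt r$, and whether the bound for LO extends to separate step lengths.
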